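# Noise-agnostic variance estimation under boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded but otherwise arbitrary means are observed in noise $A\xi$, where $\xi$ has i.i.d. subgaussian entries of unknown law. When $A$ is the identity, it is known that the noise variance cannot be estimated consistently. This article shows how the answer depends on $A$. For linear processes whose unknown filter lies in a compact subset of the unit sphere of $\ell_2$, uniformly consistent estimation is possible if and only if no filter in the set is absolutely summable. For fractional noise with known memory parameter $d\in(0,1/2)$, the minimax rate in square error is $(\log\log n/\log n)^{4d}$. If $A$ is known and has orthonormal rows, each with $m$ nonzero entries of equal magnitude, the rate is $(1/m+\log\log n/\log n)^2$. For independent averages of $m$ errors, and for Gaussian noise of unknown variance, we also find the minimax Wasserstein rate for the distribution of the means. The upper bounds come from counting complex zeros of moment generating functions.

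## 1 Introduction

Consider the model
$$X=\mu+A\xi,\qquad \mu\in[-1,1]^n. \tag{1}$$
The real matrix $A$ has $n$ square summable rows and finitely or countably many columns. The errors $\xi_j$ are i.i.d. from an unknown law $P$ in
$$\Xi:=\Big\{P:\int e^{ux}\,P(dx)\le e^{2u^2}\text{ for all }u\in\mathbb R\Big\}. \tag{2}$$
Such laws have mean zero and variance $\sigma^2(P)\le4$. The goal is to estimate $\sigma^2(P)$ from $X$, and the minimax risk is
$$\mathcal R(A):=\inf_{\hat\sigma}\ \sup_{\mu\in[-1,1]^n,\ P\in\Xi}E\,|\hat\sigma^2-\sigma^2(P)|^2 .$$

Three familiar problems have this form. If $A$ is square and invertible, (1) is linear regression with design $A^{-1}$, bounded coefficients and no residual degrees of freedom. In compound decision theory, each reported statistic is often a normalized average,
$$X_i=\mu_i+\frac1{\sqrt m}\sum_{j=1}^m\xi_{ij}. \tag{3}$$
In time series, a trend is observed in a stationary linear process,
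$$X_i=\mu_i+(a*\xi)_i=\mu_i+\sum_{j\in\mathbb Z}a_{i-j}\xi_j,\qquad \|a\|_2=1. \tag{4}$$
For (4), write $\mathcal R_n(\mathcal A)$ for the minimax risk when the filter $a$ is also unknown and ranges over a set $\mathcal A$.

Kotekal [11] studied $A=I$ and found two extremes. Put
$$k_n:=\frac{\log n}{\log\log n}.$$
If the errors are known to be Gaussian, the minimax rate is $k_n^{-2}$. If they are only known to be subgaussian, no estimator is consistent. Since some random designs do permit an unknown error law [10], the interaction between design and noise was posed as an open problem in [11, Remark 3]. This article resolves it for the classes of matrices described in Section 1.2. Notation is collected in Appendix C.

### 1.1 Related work

Matias [16] and Butucea and Matias [5] estimate the scale of noise whose shape is known. For bounded means and Gaussian noise, [16] obtains the rate $1/\log n$, which [11] improves to the sharp rate by means of cumulants. Kim and Sen [9] reach the same accuracy with a minimum distance method, again for Gaussian noise. Wu and Yang [19] estimate a compactly supported prior at Wasserstein rate $1/k_n$ when the Gaussian variance is known.

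Chen, Deb and Ignatiadis [6] study empirical Bayes denoising in models of the form (1) and (3) through normal approximation. Their variances are known or are estimated from the individual measurements. For averages they allow the error law to vary between units, and their Wasserstein bound is logarithmic in $m\wedge n$. Here only $X$ is observed, and the errors share one law.

Gassiat, Le Corff and Lehéricy [8] deconvolve multivariate data with unknown noise under a dependence assumption on the signal. Cheng [7] proves uniqueness of the representation of a non-Gaussian linear process observed without a trend. Classical methods for distinguishing long memory from a trend restrict the trend, for example to be monotone [12] or to have few change points [2]. For general heterogeneous means, Yap [20] shows that quadratic variance estimators can fail to be consistent and develops conservative ones.

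Some of our tools have a long history. The use of entire functions to factor probability laws is classical [15], and Lane and Bates [13] used zero sets in several variables for blind image deconvolution. Taking a logarithmic derivative to remove multiplicities is the idea behind the Mason–Stothers theorem [18].

### 1.2 Main contribution

**Linear processes.** Let $\mathcal A$ be a nonempty compact subset of the unit sphere of $\ell_2(\mathbb Z)$, and let $s:=\inf_{a\in\mathcal A}\|a\|_1\in[1,\infty]$. Then
$$\frac1{4s^4}\le\liminf_{n\to\infty}\mathcal R_n(\mathcal A)\le\limsup_{n\to\infty}\mathcal R_n(\mathcal A)\le\frac C{s^4}. \tag{5}$$
Thus uniformly consistent estimation is possible exactly when no filter in $\mathcal A$ is summable.

**Fractional noise.** Fix $0<d<1/2$. Let $a^{(d)}$ be the causal unit filter with generating function $c_d(1-z)^{-d}$, where $c_d>0$. Then
$$\mathcal R_n(\{a^{(d)}\})\asymp_d\Big(\frac{\log\log n}{\log n}\Big)^{4d}. \tag{6}$$

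**Orthonormal rows.** Suppose $A$ has orthonormal rows. If every row has exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$, then
$$\mathcal R(A)\asymp\Big(\frac1m+\frac{\log\log n}{\log n}\Big)^2. \tag{7}$$
If instead we only assume that all entries have modulus at most $\alpha$, then
$$k_n^{-2}\lesssim\mathcal R(A)\lesssim(\alpha+k_n^{-1})^2. \tag{8}$$

**Remark 1.** When $s=\infty$, the autocovariances and finite-dimensional distributions of the noise are consistently estimable as well. So subgaussian linear noise with long memory can be separated from any bounded trend, however rough. An example of an admissible class is any nonempty set $\{a:\|a\|_2=1,\ u_j\le|a_j|\le v_j\}$ with $0\le u\notin\ell_1$ and $v\in\ell_2$.

**Remark 2.** The rate (7) covers (3) and Hadamard designs. It joins the impossibility result of [11], at $m=1$, to the Gaussian rate of [11]. Once $m\gtrsim k_n$, knowing that the errors are Gaussian does not improve the rate. By (8), the same holds for every orthogonal design with entries $O(1/k_n)$.

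The term $1/m$ does not come from normal approximation. Exponentially weighted averages with $\alpha=m^{-1/2}$ have a Berry–Esseen bound of the same order as (3), yet they attain the slower upper bound in (8); see Theorem 2(d).

**Remark 3.** The proofs use both subgaussianity and the common error law. We do not obtain a finite-sample rate for every matrix $A$, and we make no claim of computational efficiency.

## 2 Estimators based on zeros

### 2.1 A brief review of zeros of moment generating functions

Let $M$ be the moment generating function of a law on $[-1,1]$. It is entire, with $|M(\lambda)|,|M'(\lambda)|\le e^{|\operatorname{Re}\lambda|}$, and it has no zeros in $|\operatorname{Im}\lambda|<\pi/2$. By Jensen's formula it has at most $er$ zeros in $|\lambda|\le r$. Zeros are always counted with multiplicity.

Let $\Phi$ be the moment generating function of some $P\in\Xi$. Since $\Phi(0)=1$ and $\Phi'(0)=0$, Cauchy's estimate and the Schwarz lemma give
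$$|\Phi(z)|\le e^{2|z|^2},\qquad|\Phi'(z)|\le C|z|e^{3|z|^2},\qquad|\Phi(z)|\ge\tfrac12\ \text{ for }|z|\le\tfrac15. \tag{9}$$

Put $\mathcal E(u)=(1-u)e^u$. Hadamard's theorem [14, Chapter I] gives
$$M(\lambda)=e^{M'(0)\lambda}\prod_z\mathcal E(\lambda/z),\qquad\Phi(\lambda)=e^{\sigma^2(P)\lambda^2/2}\prod_z\mathcal E(\lambda/z)\,e^{\lambda^2/(2z^2)}, \tag{10}$$
where each product runs over the zeros of the function.

The next lemma is a form of the classical Blaschke condition. It is useful because the bound holds for every exponential tilt of the law.

**Lemma 1.** *The zeros of $M$ satisfy $\sum_z|\operatorname{Re}(1/z)|\le1$.*

*Proof.* The function $e^{-\lambda}M(\lambda)$ is bounded by one on the right half-plane. Divide it by the Blaschke factors of finitely many of its zeros there. The maximum principle for bounded functions gives
$$e^{-u}M(u)\le\prod_z\frac{|u-z|}{|u+\bar z|},\qquad u\ge0.$$
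Equality holds at $u=0$, so comparing derivatives gives $\sum\operatorname{Re}(1/z)\le(1-M'(0))/2$. By reflection, the zeros in the left half-plane contribute at most $(1+M'(0))/2$. □

### 2.2 Identifying the noise variance

We first suppose that the law of the whole observed process is available.

**Proposition 1.** *For $\nu=0,1$, let $a^\nu$ be a unit filter with $\|a^\nu\|_1\ge s$, let $\xi^\nu$ be i.i.d. from $P_\nu\in\Xi$, and let $\mu^\nu$ be a random element of $[-1,1]^{\mathbb Z}$ independent of $\xi^\nu$. If $\mu^0+a^0*\xi^0$ and $\mu^1+a^1*\xi^1$ have the same law, then*
$$|\sigma^2(P_0)-\sigma^2(P_1)|\le C/s^2.$$
*If moreover $s=\infty$, then $a^0*\xi^0$ and $a^1*\xi^1$ have the same law.*

*Proof.* For complex $w\in\ell_1(\mathbb Z)$ put $L_j^\nu(w)=\sum_iw_ia^\nu_{i-j}$. Then $\sum_j|L_j^\nu(w)|^2\le\|w\|_1^2$. Equality of the laws gives
$$Ee^{\langle w,\mu^0\rangle}\prod_j\Phi_0(L^0_j(w))=Ee^{\langle w,\mu^1\rangle}\prod_j\Phi_1(L_j^1(w)). \tag{11}$$
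Because $\Phi_\nu(z)=1+O(z^2)$ near zero, the products converge absolutely and locally uniformly on every complex line.

*Step 1: two cases.* Distinct shifts of a unit vector in $\ell_2(\mathbb Z)$ are never proportional.

In the first case, some $L_j^0$ is proportional to some $L^1_{j'}$. Then the filters agree up to shift and sign. Reflecting $P_1$ if necessary, we may assume $a^0=a^1$. Let $\mathcal Z_0$ and $\mathcal Z_1$ be the multisets of zeros and of poles of $\Phi_0/\Phi_1$.

In the second case, no such pair is proportional. Let $\mathcal Z_\nu$ be the multiset of all zeros of $\Phi_\nu$.

*Step 2: a random tilt prevents cancellation.* Fix $\rho>0$ and $N\in\mathbb N$. With $Z_i$ i.i.d. standard normal, set $x_i=\rho Z_i$ for $|i|\le N$ and $x_i=\rho2^{-|i|}Z_i$ otherwise. Restrict (11) to the line $w=x+\lambda e_0$.

A factor with $a^\nu_{-j}=0$ is then a positive constant. Any other factor vanishes exactly at the points
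$$\lambda=\frac{z-L_j^\nu(x)}{a^\nu_{-j}},\qquad\Phi_\nu(z)=0. \tag{12}$$
Two factors with nonproportional functionals almost surely have no common zero. Indeed, a common zero would force the nondegenerate Gaussian variable $L^\nu_j(x)/a^\nu_{-j}-L^{\nu'}_{j'}(x)/a^{\nu'}_{-j'}$ into a fixed countable set.

Consequently the points (12) with $\nu=0$ and $z\in\mathcal Z_0$ are all zeros, with their multiplicities, of $\lambda\mapsto E\exp(\langle x,\mu^1\rangle+\lambda\mu^1_0)$. For fixed $x$, this is a positive multiple of the moment generating function of a law on $[-1,1]$. By Lemma 1, almost surely
$$\sum_j|a^0_{-j}|\sum_{z\in\mathcal Z_0}\Big|\operatorname{Re}\frac1{z-L_j^0(x)}\Big|\le1. \tag{13}$$

*Step 3: averaging over the tilt.* A standard normal $Z$ satisfies $1\le|Z|\le2$ and $Z\operatorname{Re}z\le0$ with probability at least $1/8$. Hence
$$E\Big|\operatorname{Re}\frac1{z-tZ}\Big|\ge\frac{t}{8(|z|+2t)^2},\qquad t>0.$$
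The variance of $L_j^0(x)$ tends to $\rho^2$ as $N\to\infty$. Taking expectations in (13) and applying Fatou's lemma yields
$$\|a^0\|_1\sum_{z\in\mathcal Z_0}\frac\rho{(|z|+2\rho)^2}\le8.$$
If $\mathcal Z_0$ is nonempty, then $s<\infty$, and the choice $\rho=\min_{\mathcal Z_0}|z|$ gives
$$\rho^{-2}\le\sum_{\mathcal Z_0}|z|^{-2}\le\frac{72}{\rho s}.$$
Thus $\rho\ge s/72$. The same argument applies to $\mathcal Z_1$, so
$$\sum_{z\in\mathcal Z_\nu}|z|^{-2}\le72^2/s^2,\qquad\nu=0,1. \tag{14}$$

*Step 4: the Gaussian factors agree.* Put
$$v=\sigma^2(P_0)-\sigma^2(P_1)+\sum_{\mathcal Z_0}z^{-2}-\sum_{\mathcal Z_1}z^{-2},$$
and let $M_\nu(\lambda)=Ee^{\lambda\mu_0^\nu}$. Take $w=\lambda e_0$ in (11) and use (10), cancelling the common zeros of $\Phi_0$ and $\Phi_1$ in the first case. This gives
$$e^{v\lambda^2/2}M_0(\lambda)\prod_{j}\prod_{z\in\mathcal Z_0}\mathcal E(\lambda a_j^0/z)=M_1(\lambda)\prod_j\prod_{z\in\mathcal Z_1}\mathcal E(\lambda a_j^1/z).$$
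The products converge absolutely by (14). Now expand $M_0$ and $M_1$ by (10). The two sides have the same zeros, so all factors $\mathcal E$ cancel, and we are left with $v=0$. The variance bound follows from (14).

If $s=\infty$, both multisets are empty. In the first case this and $v=0$ give $P_0=P_1$. In the second case both noise processes are Gaussian. The argument of Step 4 on the line $\lambda w$ then shows that $\langle w,a^\nu*\xi^\nu\rangle$ has the same variance for $\nu=0,1$, for every finitely supported real $w$. □

Rates require a version that uses finitely many cumulants, known only approximately.

**Definition 1.** Let $\|a\|_2\le1$, and call an entry of $a$ *large* if its modulus exceeds $1/k$. The vector $a$ is *$k$-spread* if either it has no large entries, or its large entries have a common modulus and number at least $k$.

**Proposition 2.** *Let $k$ exceed a universal constant $k_0$, and let $a$ be $k$-spread. For $\nu=0,1$ let $U_\nu=\mu_\nu+\langle a,\xi^\nu\rangle$, where $\mu_\nu\sim G_\nu$ takes values in $[-1,1]$ and is independent of the i.i.d. sequence $\xi^\nu$ with law $P_\nu\in\Xi$. Suppose each of the first $k$ cumulants of $U_0$ is within $e^{-2k}$ of that of $U_1$. Then*
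$$\|a\|_2^2\,|\sigma^2(P_0)-\sigma^2(P_1)|\le C/k.$$
*If moreover all large entries of $a$ are positive, then $W_1(G_0,G_1)\le C/\sqrt k$.*

The proof is in Appendix A. For the idea, take the weights in (3) and suppose that all cumulants agree. Then
$$M_0(\lambda)/M_1(\lambda)=\big(\Phi_1(\lambda/\sqrt m)/\Phi_0(\lambda/\sqrt m)\big)^m.$$
Every zero or pole of the right side has order at least $m$. But $M_0$ and $M_1$ each have fewer than $m$ zeros in $|\lambda|<m/e$, so their zeros in this disc must coincide. This determines the variance of the means up to $O(1/m)$.

### 2.3 Methodology

The rows of $A$ may differ from one another, and the observations may be dependent. We handle both features by pairwise tests in the manner of Le Cam and Birgé [3], with a separate polynomial for each row. The concentration bound below is proved in Appendix B.

**Lemma 2.** *In (1), suppose $\|A\|_{\rm op}\le1$. Let $\phi_1,\dots,\phi_n$ be polynomials of degree at most $k\le\log n$, each with nonconstant coefficients of absolute sum at most one. For $q=\lceil\log^3n\rceil$,*
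$$\Big\|\frac1n\sum_i\big(\phi_i(X_i)-E\phi_i(X_i)\big)\Big\|_{L^q}\le n^{-1/2}(\log n)^{Ck}.$$

**Proposition 3.** *There is a universal $c_*>0$ with the following property. Suppose $\|A\|_{\rm op}\le1$ and every row of $A$ is $k$-spread with norm at least $\gamma>0$, for an integer $1\le k\le c_*k_n$. Then $\mathcal R(A)\lesssim(\gamma^2k)^{-2}$.*

*Proof.* We may assume $k>k_0$, since the risk is bounded. Let $a_i$ be the $i$th row. Let $\mathcal M_i(P)\subset\mathbb R^k$ be the set of vectors of the first $k$ moments of $\mu+\langle a_i,\xi\rangle$, as $\mu$ ranges over random variables in $[-1,1]$ independent of $\xi$. This set is compact and convex.

All moments and cumulants of order $l\le k$ that occur here are bounded by $k^{Cl}$. The formulas converting between moments and cumulants are polynomials of weighted degree at most $k$, with absolute coefficient sum at most $k^{2k}$. Both conversions are therefore $k^{Ck}$-Lipschitz on this range. This has two consequences.

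First, take $\delta=k^{-C_1k}$ and $\Delta=C_1/(\gamma^2k)$ with $C_1$ a large constant. By Proposition 2,
$$|\sigma^2(P)-\sigma^2(Q)|>\Delta\quad\Longrightarrow\quad\operatorname{dist}_\infty(\mathcal M_i(P),\mathcal M_i(Q))\ge\delta\ \text{ for all }i. \tag{15}$$

Second, the $l$th cumulant of $\langle a_i,\xi\rangle$ is that of $P$ multiplied by $\sum_ja_{ij}^l$, which has modulus at most one for $l\ge2$. Discretizing the first $k$ moments of $P$ therefore gives a finite $\mathcal N\subset\Xi$, with $\log|\mathcal N|\lesssim k^3$, having the following property. Each $P\in\Xi$ has a neighbor $P^\circ\in\mathcal N$ such that replacing $P$ by $P^\circ$ changes $\sigma^2(P)$, and every $EX_i^l$ with $l\le k$, by at most $\delta/4$, whatever the means.

Call $P,Q\in\mathcal N$ *separated* if their variances differ by more than $\Delta$. For such a pair, (15) and the separating hyperplane theorem provide polynomials $\phi_i^{P,Q}$, as in Lemma 2, such that for all values of the means
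$$E_P\,\phi_i^{P,Q}(X_i)\le-\delta/2,\qquad E_Q\,\phi_i^{P,Q}(X_i)\ge\delta/2.$$
Choose $\phi_i^{Q,P}=-\phi_i^{P,Q}$ and set
$$T_{P,Q}=\frac1n\sum_{i=1}^n\phi_i^{P,Q}(X_i).$$
Let $\hat P\in\mathcal N$ be any law such that $T_{\hat P,Q}<0$ for every $Q$ separated from it. The estimator is $\hat\sigma^2=\sigma^2(\hat P)$, or zero if no such law exists.

Since $k^k\le(\log n)^k\le n^{c_*}$, Lemma 2 and Markov's inequality show, for small $c_*$, that
$$\Pr\{|T_{P,Q}-ET_{P,Q}|\ge\delta/4\}\le n^{-q/4}. \tag{16}$$
There are at most $e^{Cq}$ pairs, so with probability at least $1-1/n$ none of these deviations occurs. On that event the neighbor $P^\circ$ of the true law is an admissible choice of $\hat P$. By antisymmetry, no admissible choice is separated from $P^\circ$. The error is then at most $\Delta+\delta/4$, and it is always at most $4$. □

**Theorem 1.** *Under the respective assumptions of Section 1.2, the upper bounds in (5)–(8) hold. If $s=\infty$ in (5), then every autocovariance of the noise, and every finite-dimensional distribution in the weak topology, is also uniformly consistently estimable.*

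*Proof of (7) and (8).* Apply Proposition 3 with $\gamma=1$. Take $k=\lfloor m\wedge c_*k_n\rfloor$ for (7). Take $k=\lfloor\alpha^{-1}\wedge c_*k_n\rfloor$ for (8), where we may assume $\alpha\le1$.

*Proof of (6).* We filter the data so that the noise becomes an average. Let $N=\lfloor n^d\rfloor$, $k=\lfloor c_*k_N\rfloor\asymp_dk_n$ and $T=\lfloor n/2\rfloor$.

The coefficients $\beta_j$ of $(1-z)^{d-1}$ are positive and decreasing, with $\beta_j\asymp_d(j+1)^{-d}$. Let $w_j=\beta_j-\beta_{j-k}$ be the coefficients of $(1-z)^{d-1}(1-z^k)$. Then
$$w*a^{(d)}=c_d\mathbf 1_{\{0,\dots,k-1\}},\qquad\|w\|_1=2\sum_{j<k}\beta_j\asymp_dk^{1-d},\qquad\sum_{j\ge T}|w_j|\lesssim_dkn^{-d}.$$
Define the observable quantities
$$Y_l=\|w\|_1^{-1}\sum_{0\le j<T}w_jX_{T+lk-j},\qquad1\le l\le N.$$
Their means lie in $[-1,1]$, and their noise is $(A'+A'')\xi$ for two matrices $A'$ and $A''$.

The rows of $A'$ have disjoint supports. Each has $k$ equal nonzero entries and norm $\gamma=c_d\sqrt k/\|w\|_1\asymp_dk^{d-1/2}$. The matrix $A''$ accounts for the truncation of $w$. Each of its rows is supported on lags at least $T$ and has norm $O_d(kn^{-d})$, so $\|A''\|_{\rm op}\lesssim_dkn^{-d/2}$.

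For large $n$, the matrix $A'+A''$ therefore satisfies the assumptions of Proposition 3. The risk is $\lesssim(\gamma^2k)^{-2}\asymp_dk_n^{-4d}$.

*Proof of (5).* Let $\mathcal T$ be the space of triples $t=(\pi,a,P)$, where $\pi$ is a law on $[-1,1]^{\mathbb Z}$, $a\in\mathcal A$ and $P\in\Xi$. With the weak topologies on laws, $\mathcal T$ is compact and metrizable, and $\sigma^2(P)$ is continuous on it.

Enumerate the finitely supported rational sequences as $w_1,w_2,\dots$, and put
$$f_l(t)=E\exp(\mathrm i\langle w_l,\mu+a*\xi\rangle),\qquad\mu\sim\pi\text{ independent of }\xi.$$
Replacing $a$ by a truncation $a'$ changes the exponent by at most $2\|w_l\|_1\|a-a'\|_2$ in $L^2$. By compactness of $\mathcal A$, this error tends to zero uniformly as the truncation level grows. In particular $f_l$ is continuous.

Let $\hat f_l$ be the average of $\exp(\mathrm i\langle w_l,X_{i+\cdot}\rangle)$ over all windows contained in the sample. Let $t_n=(\pi_n,a,P)$, where $a$ and $P$ are the true values and $\pi_n$ is the law of a uniform random shift of the periodic extension of $\mu$. Then $E\hat f_l=f_l(t_n)+O_l(1/n)$. After truncating $a$, the terms of the average are bounded and have finite range of dependence. Hence $\hat f_l-f_l(t_n)\to0$ in probability, uniformly in $(\mu,a,P)$.

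Choose $\hat t$ from a countable dense subset of $\mathcal T$ to minimize $\sum_l2^{-l}|\hat f_l-f_l(t)|$ within $1/n$. Then
$$D(\hat t,t_n):=\sum_l2^{-l}|f_l(\hat t)-f_l(t_n)|\to0$$
in probability, uniformly. If $D(t,t')=0$, Proposition 1 applies to $t$ and $t'$. By compactness, for every $\eta>0$, a sufficiently small value of $D(t,t')$ forces the two variances to differ by at most $C/s^2+\eta$. This proves the upper bound.

When $s=\infty$, the same compactness argument applies to the autocovariances and finite-dimensional distributions of the noise, which are continuous on $\mathcal T$. □

## 3 Lower bound

Throughout this section, the $\epsilon_j$ are independent uniform signs and the $Z_j$ are independent standard normal variables. We use Le Cam's method. If two priors fix $\sigma^2$ at values $\Delta$ apart, and the induced laws of $X$ have total variation distance bounded away from one, then the risk is $\gtrsim\Delta^2$. If the induced laws coincide, the risk is at least $\Delta^2/4$.

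**Theorem 2.**

*(a) If $s\ge1$ and all rows of $A$ have $\ell_1$ norm at most $s$, then $\mathcal R(A)\ge1/(4s^4)$.*

*(b) If $A$ has orthonormal rows, then $\mathcal R(A)\gtrsim k_n^{-2}$.*

*(c) For $0<d<1/2$, $\mathcal R_n(\{a^{(d)}\})\gtrsim_dk_n^{-4d}$.*

*(d) For each $\alpha\in(0,1)$, some matrix with orthonormal rows, infinitely many columns and entries of modulus at most $\alpha$ has $\mathcal R(A)\gtrsim\alpha^2$.*

Parts (a)–(c) give all the lower bounds in (5)–(8). For (7), use (a) with $s=\sqrt m$.

*Proof of (a).* Compare $\mu=0$, $\xi=Z+\epsilon/s$ with $\mu=A\epsilon/s$, $\xi=Z$. Both are admissible, the data have the same law, and the variances differ by $s^{-2}$.

*Proof of (b).* For $P=N(0,\sigma^2)$ with $\sigma\le2$, the data are $N(\mu,\sigma^2I_n)$. By [11, Theorem 2], the minimax risk in this submodel over $\|\mu\|_\infty\le1$ is $\gtrsim k_n^{-2}$.

*Proof of (d).* Let $r=\sqrt{1-\alpha^2}$ and $X_i=\mu_i+\alpha\sum_{j\ge0}r^j\xi_{ij}$. With $b=\lfloor1/\alpha\rfloor$,
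$$\alpha\sum_{j\ge0}r^j\epsilon_{ij}=\alpha\sum_{j<b}r^j\epsilon_{ij}+\alpha\sum_{j\ge0}r^j(r^b\epsilon_{i,j+b}).$$
The first term on the right lies in $[-1,1]$ and may serve as $\mu_i$. So errors distributed as $\epsilon$ and as $r^b\epsilon$ cannot be distinguished. Their variances differ by $1-r^{2b}\ge1-e^{-\alpha/2}\ge\alpha/3$.

*Proof of (c).* Write $a=a^{(d)}$, so that $0\le a_j\lesssim_d(j+1)^{d-1}$ for $j\ge0$. Constants in this proof depend on $d$. Let $k$ be the least even integer above $Kk_n$, with $K$ a large constant. Partition $\mathbb Z$ into blocks of length $b=\lceil k^{1+d}\rceil$. We modify the construction in (a), using signs that are only $k$-wise independent.

*Signs with small filtered sums.* Call a sign vector on a block $I$ *good* if
$$\Big|\sum_{j\in I}a_{i-j}\epsilon_j\Big|\le C_1k^d$$
for every $i$ in $I$ or in the following block. Lags below $k$ contribute $O(k^d)$ to this sum. The remaining coefficients have sum of squares $O(k^{2d-1})$. For large $C_1$, Hoeffding's inequality shows that uniform signs fail to be good with probability at most $4be^{-4k}<9^{-k}/4$.

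There is a law on good vectors under which any $k$ coordinates are independent and uniform. We use the duality argument of Austrin and Håstad [1]. If there were no such law, a separating hyperplane would give a multilinear polynomial $f$ of degree at most $k$, with no constant term, that is negative at every good vector.

Under uniform signs, Bonami's inequality [17, Chapter 9] states that $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$. Hölder's inequality then gives $\|f\|_{L^1}\ge3^{-k}\|f\|_{L^2}$. Since
$$\tfrac12\|f\|_{L^1}=Ef_+\le\|f\|_{L^2}\Pr(f>0)^{1/2},$$
we get $\Pr(f>0)\ge9^{-k}/4$, a contradiction.

Draw $\tilde\epsilon$ independently across blocks. Use this law on the blocks meeting $\{1,\dots,n\}$ and on the block preceding them, and use uniform signs elsewhere. Put $\tau=ck^{-d}$ with $c$ small, and compare
$$H_0:\ \mu=0,\ \xi=Z+\tau\epsilon,\qquad H_1:\ \mu_i=\tau(a*\tilde\epsilon)_i,\ \xi=Z.$$

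*The means are bounded.* The block containing $i$ and its predecessor contribute at most $2C_1k^d$ to $|(a*\tilde\epsilon)_i|$. The remainder $F_i$ involves only lags of at least $b$. By $k$-wise independence and Khintchine's inequality, $EF_i^k\le(Ckb^{2d-1})^{k/2}$. Hence, for large $K$,
$$\Pr(|F_i|>k^d)\le\big(Ck^{-d(1-2d)}\big)^{k/2}\le n^{-2}.$$
If $c\le1/(2C_1+1)$, then $\|\mu\|_\infty\le1$ with probability at least $1-1/n$. Conditioning on this event changes the law of $X$ by at most $1/n$ in total variation.

*The hypotheses are close.* On a modified block $I$, the likelihood ratio of $Z+\tau\tilde\epsilon$ to $Z+\tau\epsilon$ at $y$ is
$$\sum_{S\subset I}E\Big[\prod_{j\in S}\tilde\epsilon_j\Big]\prod_{j\in S}\tanh(\tau y_j).$$
The terms with $1\le|S|\le k$ vanish. Under the second law the terms are orthogonal, and $E\tanh^2(\tau y_j)\le2\tau^2$. For small $c$ and large $K$, the $\chi^2$-divergence on the block is thus at most
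$$\sum_{l>k}\binom bl(2\tau^2)^l\le\sum_{l>k}(2eb\tau^2/k)^l\le k^{-dk}\le n^{-2}.$$
At most $n$ blocks are modified, and $X$ is the same function of these sequences under both hypotheses. So the total variation distance tends to zero. The variances differ by $\tau^2\asymp_dk_n^{-2d}$. □

## 4 Estimating the distribution of the means

Let $G_\mu=\frac1n\sum_i\delta_{\mu_i}$. We extend (3) to $m=\infty$, by which we mean independent $N(0,\sigma^2)$ noise with unknown $\sigma\le2$.

**Theorem 3.** *In model (3), uniformly over $m\in\{1,2,\dots,\infty\}$,*
$$\inf_{\hat G}\ \sup_{\mu\in[-1,1]^n,\ P\in\Xi}E\,W_1(\hat G,G_\mu)\asymp\Big(\frac1m+\frac{\log\log n}{\log n}\Big)^{1/2}.$$
*The same rate holds for estimating $G$ when the means are i.i.d. from an unknown law $G$ on $[-1,1]$.*

The case $m=\infty$ supplies the unknown-variance rate asked for in [11, Appendix A]. It is the square root of the known-variance rate in [19]. We do not address the other question raised there, on the optimality of Lindsay's algorithm.

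*Proof.* For the upper bound, the case $m=\infty$ is a submodel of the case $m=n$, so let $m$ be finite. Put $k=\lfloor m\wedge c_*k_n\rfloor$; we may assume $k>k_0$. Choose a law $\hat G$ on $[-1,1]$ and $\hat P\in\Xi$ to minimize the largest discrepancy between the first $k$ model moments and the empirical moments of $X$.

The expected empirical moments are the model moments of $(G_\mu,P)$. By the bound (16), applied to monomials, the fitted moments are within $\delta$ of these with probability at least $1-1/n$. Proposition 2 then gives $W_1(\hat G,G_\mu)\lesssim k^{-1/2}$. For i.i.d. means, add $EW_1(G_\mu,G)\lesssim n^{-1/2}$.

For the lower bound, note that $W_1(G_\mu,\delta_0)=\frac1n\sum_i|\mu_i|$. In Theorem 2(a) with $s=\sqrt m$, the means are either all zero or i.i.d. averages of $m$ signs, and the data have the same law. In the latter case $E|\mu_i|\ge(3m)^{-1/2}$ by Hölder's inequality. The triangle inequality gives the lower bound $cm^{-1/2}$.

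Finally, let $\tau^2=1/(16k_n)$. Appendix C of [11] constructs a law $\pi$ on $[-1,1]$ whose first four moments agree with those of $N(0,\tau^2)$, and for which
$$d_{\rm TV}\big((\pi*N(0,1))^{\otimes n},\,N(0,1+\tau^2)^{\otimes n}\big)\le2/3.$$
Under $\pi$ we have $E|\mu_i|\ge\tau/\sqrt3$, so $W_1(G_\mu,\delta_0)\ge\tau/2$ with probability tending to one. Testing this prior against $\mu=0$ gives the lower bound $c\tau$. Both constructions use i.i.d. means, so they apply to both versions of the problem. □

## A Proof of Proposition 2

We use the minimum modulus theorem [14, Chapter I, Theorem 11] in the following form. There is a universal $C_0$ such that, if $f$ is analytic on $|\lambda|\le2eR$, $f(0)=1$ and $0<\eta\le1$, then
$$\log|f(\lambda)|\ge-\log(C_0/\eta)\,\log\max_{|u|=2eR}|f(u)| \tag{17}$$
for all $|\lambda|\le R$ outside finitely many open discs whose radii sum to at most $\eta R$.

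For the variance bound, we may assume that the large entries are positive. To see this, replace $U_\nu$ by half the difference of two independent copies. The means stay in $[-1,1]$, and the cumulant differences do not increase. The errors stay in $\Xi$, have half their former variance, and become symmetric. So each $a_j$ may be replaced by $|a_j|$.

Suppose then that there are $m\ge k$ large entries, all equal to $\theta$. Since $m\theta^2\le1$, we have $\theta^2\le1/k$. If there are no large entries, set $\theta=0$ and $m=k$. Let $M_\nu$ and $\Phi_\nu$ be the moment generating functions of $G_\nu$ and $P_\nu$.

### A.1 The logarithmic derivative is small

Put $\psi=\Phi_0'/\Phi_0-\Phi_1'/\Phi_1$. The difference of the cumulant generating functions of $U_0$ and $U_1$ has derivative
$$h(\lambda)=\frac{M_0'(\lambda)}{M_0(\lambda)}-\frac{M_1'(\lambda)}{M_1(\lambda)}+m\theta\psi(\theta\lambda)+\sum_{|a_j|\le1/k}a_j\psi(a_j\lambda). \tag{18}$$
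By (9), the last sum is analytic and $O(k)$ on $|\lambda|\le k/5$. The denominators of the other terms are cleared by
$$B(\lambda)=M_0(\lambda)M_1(\lambda)\Phi_0(\theta\lambda)\Phi_1(\theta\lambda).$$
It is important that $\Phi_\nu$ appears in $B$ only to the first power. On $|\lambda|\le k/5$, (9) gives
$$|B(\lambda)|\le e^{3|\lambda|},\qquad|B(\lambda)h(\lambda)|\le Cke^{3k/5}.$$

Let $p$ be the Taylor polynomial of $h$ of degree $k-1$. The assumption on the cumulants gives $|p(\lambda)|\le e^{-2k+|\lambda|}\le e^{-k}$ on this disc. The analytic function $B(h-p)$ vanishes to order $k$ at zero and is bounded by $e^k$ on the disc. By the Schwarz lemma,
$$|B(h-p)|\le e^k(5|\lambda|/k)^k\le e^{-2k}\qquad\text{for }|\lambda|\le k/101.$$
Therefore
$$|h(\lambda)|\le2e^{-k}\quad\text{whenever }|\lambda|\le k/101\text{ and }|B(\lambda)|\ge e^{-k}. \tag{19}$$

### A.2 Pairing the zeros

Let $\eta(R)=C_0e^{-k/(17R)}$. Fix a universal $c_0\le1/101$ so small that $r=c_0k$ satisfies $\eta(r)\le1/100$.

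For each scale $R=r,r/2,r/4,\dots$, apply (17) to $B$ with $\eta=\eta(R)$. Keep the exceptional discs that meet the annulus $R/2\le|\lambda|\le R$. No discs are needed when $R\le1/5$, because $|B|$ is bounded below by a constant there. Let $V$ be the union of the finitely many discs kept. Since $6e\le17$,
$$|B|\ge e^{-k}\quad\text{on }\{|\lambda|\le r\}\setminus V.$$
In particular, $V$ contains all zeros of $B$ in $|\lambda|\le r$.

The discs of scale $R$ lie in $0.48R\le|\lambda|\le1.02R$ and have total diameter at most $0.02R$. Hence, for each scale, some circle $|\lambda|=\rho_R\in(0.6R,0.9R)$ avoids $\overline V$. Put $\rho=\rho_r$.

A connected component $V'$ of $V$ inside $|\lambda|<\rho$ lies between two consecutive circles, of radii $\rho_{R/2}$ and $\rho_R$. It consists of discs of scales $R$ and $R/2$, so its diameter is at most $3R\eta(R)$. Its points have modulus at least $0.3R$. Its boundary consists of circular arcs of total length at most $k$, and (19) applies on this boundary.

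Let $n_\nu$ be the number of zeros of $M_\nu$ in $V'$. By (18) and the argument principle,
$$\frac1{2\pi\mathrm i}\oint_{\partial V'}h\ \in\ n_0-n_1+m\mathbb Z.$$
The left side has modulus less than one, so it vanishes and $m$ divides $n_0-n_1$. But $0\le n_\nu\le er<m$. Thus $n_0=n_1$.

We can therefore pair the zeros $z$ of $M_0$ in $|\lambda|<\rho$ with the zeros $\tilde z$ of $M_1$ there. There are at most $k$ pairs, and each satisfies
$$|z-\tilde z|\le|z|\min\{1/10,\ Ce^{-ck/|z|}\}. \tag{20}$$
In particular,
$$\sum_{\text{pairs}}\frac{|z-\tilde z|}{|z|^3}\le Ck\,\sup_{t>0}t^{-2}e^{-ck/t}\lesssim\frac1k. \tag{21}$$

### A.3 The variance bound

Divide $M_0$ by $\prod_z(1-\lambda/z)$, the product over its paired zeros. The quotient is entire and has no zeros in $|\lambda|<\rho$, so there it equals $e^{g_0}$ with $g_0(0)=0$.

On $|\lambda|=2\rho$, every factor of the product has modulus at least one. The maximum principle gives $\operatorname{Re}g_0\le2\rho$. The Borel–Carathéodory inequality and Cauchy's estimate then give $|g_0''|\lesssim1/k$ on $|\lambda|\le\rho/2$. Define $g_1$ from $M_1$ in the same way. By (21),
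$$|\operatorname{Var}(G_0)-\operatorname{Var}(G_1)|=\Big|g_0''(0)-g_1''(0)-\sum_{\text{pairs}}(z^{-2}-\tilde z^{-2})\Big|\lesssim\frac1k.$$
The second cumulant of $U_\nu$ is $\operatorname{Var}(G_\nu)+\|a\|_2^2\sigma^2(P_\nu)$, so the first claim follows.

### A.4 The Wasserstein bound

Call a pair *near* if $|z|\le k^{3/4}$, and *far* otherwise. By (20), near pairs satisfy $|z-\tilde z|\le k^{-10}$. On $|\lambda|\le3\sqrt k$ we have $M_0=e^gM_1\Pi$, where
$$g=g_0-g_1+\sum_{\text{far}}\big(\log(1-\lambda/z)-\log(1-\lambda/\tilde z)\big),\qquad\Pi=\prod_{\text{near}}\frac{1-\lambda/z}{1-\lambda/\tilde z}.$$
By (21), $|g''|\lesssim1/k$ on this disc. Also $g(0)=0$. Since the first cumulants are close and all zeros have modulus at least one, $g'(0)=O(k^{-9})$. Thus $|g|\lesssim1$ on the disc. By the Schwarz lemma and Cauchy's estimate, $u_1(\lambda)=(e^{g(\lambda)}-1)/\lambda$ satisfies
$$|u_1(\mathrm i\omega)|\lesssim k^{-1/2},\qquad|u_1'(\mathrm i\omega)|\lesssim k^{-1}\qquad\text{for real }|\omega|\le\sqrt k. \tag{22}$$

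Outside the discs of radius $k^{-2}$ around the near zeros $\tilde z$, we have $\Pi=1+O(k^{-7})$. So $H=M_0-e^gM_1$ is $O(k^{-7})$ outside these discs in the rectangle $|\operatorname{Re}\lambda|\le3$, $|\operatorname{Im}\lambda|\le\sqrt k+3$. The discs have total diameter at most $2/k$. The maximum principle therefore extends the bound to the whole rectangle with $3$ replaced by $2$. Since $H(0)=0$, the function $u_2=H/\lambda$ also satisfies (22). Moreover,
$$(M_0-M_1)/\lambda=M_1u_1+u_2.$$

Fix a Schwartz probability density $K$ whose characteristic function $\hat K$ is supported in $[-1,1]$. Convolving $G_\nu$ with $\sqrt kK(\sqrt k\,\cdot)$ moves it by $O(k^{-1/2})$ in $W_1$. The $W_1$ distance between the two smoothed laws is the $L^1$ norm of the difference of their distribution functions. Up to sign, this difference has Fourier transform
$$M_1(\mathrm i\omega)\varphi_1(\omega)+\varphi_2(\omega),\qquad\varphi_l(\omega)=u_l(\mathrm i\omega)\hat K(\omega/\sqrt k).$$
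The factor $M_1(\mathrm i\omega)$ acts by convolution with a probability law, so it does not increase $L^1$ norms. By the Cauchy–Schwarz inequality, Plancherel's theorem and (22), the inverse Fourier transform of $\varphi_l$ has $L^1$ norm at most
$$C\big(\|\varphi_l\|_{L^2}\|\varphi_l'\|_{L^2}\big)^{1/2}\lesssim\big(k^{-1/4}k^{-3/4}\big)^{1/2}=k^{-1/2}.$$
This proves the second claim. □

## B Proof of Lemma 2

It suffices to treat finitely many columns, since the bound does not depend on their number and truncations converge in every $L^p$. Let $f=\sum_i\phi_i(X_i)$. Let $f^{(j)}$ be its value when $\xi_j$ is replaced by an independent copy $\xi_j'$. By [4, Theorem 2], for $q\ge2$,
$$\|f-Ef\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_j(f^{(j)}-f)^2\Big)^{1/2}\Big\|_{L^q}. \tag{23}$$

Put $\zeta_j=\xi_j'-\xi_j$ and $v_{l,i}=\phi_i^{(l)}(X_i)/l!$. Taylor's formula gives
$$f^{(j)}-f=\sum_{l=1}^k\zeta_j^ly_{l,j},\qquad y_{l,j}=\sum_iA_{ij}^lv_{l,i}.$$
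By Schur's inequality for entrywise products, the matrix $(A_{ij}^l)$ has operator norm at most one. Hence $\sum_jy_{l,j}^2\le\|v_l\|_2^2$. The Cauchy–Schwarz inequality also gives $y_{l,j}^2\le c_j\|v_l\|_2^2$, where $c_j=\sum_iA_{ij}^2$ and $\sum_jc_j\le n$. With $t=\log^3n$, these two bounds yield
$$\sum_j\zeta_j^{2l}y_{l,j}^2\le\|v_l\|_2^2\Big(t^{2l}+\sum_jc_j\zeta_j^{2l}\mathbf 1_{\{|\zeta_j|>t\}}\Big). \tag{24}$$

The $X_i$ are uniformly subgaussian and $|v_{l,i}|\le2^k(1+|X_i|)^k$. So the first factor on the right of (24) has $L^q$ norm at most $n(Cqk)^k$. For the second factor,
$$\big\|\zeta_j^{2l}\mathbf 1_{\{|\zeta_j|>t\}}\big\|_{L^q}\le(Cqk)^k\big(2e^{-t^2/16}\big)^{1/(2q)}\le(Cqk)^k/n.$$
By Hölder's inequality, the left side of (24) has $L^{q/2}$ norm at most $n(\log n)^{Ck}$. Taking square roots, summing over $l\le k$ and applying (23) completes the proof. □

## C Notation

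The letters $C$ and $c$ denote positive constants that may change between occurrences. They are universal unless stated otherwise. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when the inequality holds in both directions. A subscript indicates dependence of the constants on a parameter. Throughout, $n$ exceeds a large constant, which may depend on $d$ in statements about fractional noise. The minimum of $x$ and $y$ is $x\wedge y$, and $*$ denotes convolution of sequences or of laws. The pairing $\langle w,x\rangle=\sum_iw_ix_i$ is bilinear, and $e_0$ is the unit vector at coordinate zero. Finally, $\delta_x$ is the point mass at $x$, $W_1$ is the Wasserstein 1-distance, and $d_{\rm TV}$ is the total variation distance.
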